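\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PiM}{\Pi^{\mathrm M}}
\newcommand{\PiL}{\Pi^{\mathrm L}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{One dimensional martingale couplings with Lipschitz kernels:\\
the logarithmic loss in the stability inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdain and Margheriti proved that two probability measures $\mu$ and $\nu$ on the real line in the convex order have a martingale coupling under which the mean of $|x-y|$ is at most $2W_1(\mu,\nu)$. We show that this fails, whatever the constant, if the coupling must have a Lipschitz kernel as in Kellerer's theorem, and we measure the loss. When $\mu$ has $n$ atoms with prescribed weights, we compute the best constant exactly. It is at least of order $\log n$ for every choice of weights, and for equal weights it is the sum of harmonic numbers $H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}$. For marginals on $[0,1]$, the minimal cost is of order $W_1\log(1/W_1)$ in the worst case as $W_1\to0$. If moreover $\mu$ is uniform on $[0,1]$, we determine it up to a universal factor for every $\nu$. Finally, we construct a $W_1$-geodesic, increasing in the convex order, along which every Markov martingale with Lipschitz kernels has almost surely infinite variation.
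\end{abstract}

\section{Introduction}

Let $\mathcal P_1(\R)$ be the set of probability measures on $\R$ with a finite first moment. For $\mu,\nu\in\mathcal P_1(\R)$ with quantile functions $F_\mu^{-1}$ and $F_\nu^{-1}$, the Wasserstein distance $W_1(\mu,\nu)$ is the least value of $\int|x-y|\,M(dx,dy)$ over the couplings $M$ between $\mu$ and $\nu$. It satisfies
\begin{equation}\label{W1}
W_1(\mu,\nu)=\int_0^1|F_\mu^{-1}(u)-F_\nu^{-1}(u)|\,du=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(\nu-\mu).
\end{equation}
A coupling $M(dx,dy)=\mu(dx)\,m(x,dy)$ belongs to the set $\PiM(\mu,\nu)$ of martingale couplings if $m(x,\cdot)$ has mean $x$ for $\mu$-almost all $x$. By Strassen's theorem \cite{Strassen}, this set is non-empty iff $\mu$ is smaller than $\nu$ in the convex order. We then write $\mu\le_{cx}\nu$, and $\mu<_{cx}\nu$ if also $\mu\ne\nu$. Jourdain and Margheriti \cite{JM} proved the stability inequality
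\begin{equation}\label{JMineq}
\mathcal M_1(\mu,\nu):=\inf_{M\in\PiM(\mu,\nu)}\int|x-y|\,M(dx,dy)\le2W_1(\mu,\nu)
\end{equation}
for all $\mu\le_{cx}\nu$, and showed that the constant $2$ cannot be lowered.

Let $\PiL(\mu,\nu)$ be the set of those $M\in\PiM(\mu,\nu)$ which have a \emph{Lipschitz kernel}, that is
\[
W_1(m(x,\cdot),m(x',\cdot))\le|x-x'|\quad\text{for all $x,x'$ in a set of full $\mu$-measure}.
\]
Since the means of $m(x,\cdot)$ and $m(x',\cdot)$ differ by $x'-x$, the first formula in \eqref{W1} shows that this holds iff $x\mapsto m(x,\cdot)$ is nondecreasing for the stochastic order on a set of full measure (see also Section 3.1 \cite{BHS}). Kellerer \cite{Kel72,Kel73} proved that $\PiL(\mu,\nu)\neq\emptyset$ whenever $\mu\le_{cx}\nu$. We define
\[
\mathcal L_1(\mu,\nu)=\inf_{M\in\PiL(\mu,\nu)}\int|x-y|\,M(dx,dy).
\]

The comonotonous coupling attains $W_1(\mu,\nu)$ and has a stochastically nondecreasing kernel. By \eqref{JMineq}, the first property survives the martingale constraint up to a factor $2$. By Kellerer's result, so does the second. We ask whether one martingale coupling can keep both, that is whether $\mathcal M_1$ can be replaced by $\mathcal L_1$ in \eqref{JMineq}, possibly with a larger constant.

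Our main result answers in the negative with an exact formula. For positive weights $p=(p_1,\dots,p_n)$ with sum $1$ and $k\le l$, let $p[k,l]=p_k+\dots+p_l$ and
\begin{equation}\label{defKappa}
\kappa_{kl}(p)=\sum_{i=k}^l\frac{p_i}{\min(p[k,i],\,p[i,l])},\qquad\kappa(p)=\max_{1\le k\le l\le n}\kappa_{kl}(p).
\end{equation}
We prove that
\begin{equation}\label{main}
\sup\left\{\frac{\mathcal L_1(\mu,\nu)}{W_1(\mu,\nu)}\ \middle|\ \mu=\sum_{i=1}^np_i\delta_{x_i},\ x_1<\dots<x_n,\ \mu<_{cx}\nu\right\}=\kappa(p).
\end{equation}
For equal weights, $\kappa(p)=H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}$, where $H_k=\sum_{i=1}^k1/i$. This is the constant $2$ of \eqref{JMineq} when $n=2$. It equals $5/2$ when $n=3$ and is equivalent to $2\log n$ as $n\to+\infty$. No choice of weights avoids a logarithmic loss, and unbalanced weights bring $\kappa(p)$ arbitrarily close to $n$.

The question is motivated by the role of Lipschitz kernels in the construction of martingales with given marginals. Unlike the Markov property alone, the Markov property with Lipschitz kernels passes to limits. Kellerer's theorem \cite{Kel72} and its refinement by Lowther \cite{Lowther} rest on this fact. The transitions of continuous strong Markov martingales are also Lipschitz, see Beiglb\"ock, Pammer and Schachermayer \cite{BPS}. Known elements of $\PiL(\mu,\nu)$ include the couplings given by the embeddings of Root and Hobson, see Beiglb\"ock, Huesmann and Stebegg \cite{BHS}, and the sunset coupling of Beiglb\"ock and Juillet \cite{BJ}. Our lower bounds apply to all of them at once.

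For extensions of \eqref{JMineq} to power costs, we refer to Jourdain and Margheriti \cite{JM2}. Two negative results are known. Br\"uckerhoff and Juillet \cite{BrJ} showed that no constant works in dimension two. Jourdain and Shao \cite{JS} showed that on the line none works for the \emph{worst} martingale coupling. Neither result concerns the best element of $\PiL(\mu,\nu)$. The only earlier estimates of $\mathcal L_1$ in terms of $W_1$ that we know of are those valid for every martingale coupling. For marginals on $[0,1]$ they read $W_1\le\mathcal L_1\le\sqrt{W_1}$, since $\int|x-y|^2\,dM=\int(x-\frac12)^2\,d(\nu-\mu)\le W_1(\mu,\nu)$.

We prove \eqref{main} in Section \ref{sec:finite}. The upper bound borrows from \cite{JM} the idea of pairing the positive and negative parts of $F_\mu^{-1}-F_\nu^{-1}$. There, each pair of quantiles exchanges mass directly. We replace this exchange by an explicit monotone Markov generator which involves all the atoms in between. The lower bound shows that this generator is optimal when the gaps between atoms have very different sizes. We also show that no weak type inequality holds, so that replacing $|x-y|$ by another nonzero, nonnegative and nondecreasing function of $|x-y|$ never restores a bound linear in $W_1$.

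In Section \ref{sec:sunset}, we prove that for all $\mu<_{cx}\nu$,
\begin{equation}\label{mainLog}
\mathcal L_1(\mu,\nu)\le W_1(\mu,\nu)\left(3+2\log^+\frac{\sigma(\mu)}{W_1(\mu,\nu)}\right),\quad\text{where }\sigma(\mu)=\min_{z\in\R}\int|x-z|\,\mu(dx).
\end{equation}
The sunset coupling satisfies this bound. The order $W_1\log(1/W_1)$ is sharp, even when $\mu$ is uniform on $[0,1]$, but we do not determine the best constant in front of the logarithm. For this $\mu$ and every $\nu\ge_{cx}\mu$ on $[0,1]$, we show that the sunset coupling is optimal in $\PiL(\mu,\nu)$ up to a universal factor. Up to the same factor, $\mathcal L_1(\mu,\nu)$ is then given by the dual formula in \eqref{W1}, with Lipschitz functions replaced by a one-sided Zygmund class.

Section \ref{sec:variation} gives the consequence for Kellerer's theorem. Even along a $W_1$-geodesic with bounded support, all the Markov martingales with Lipschitz kernels may have almost surely infinite variation.

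We use the following facts without further comment. The $W_1$ distance between two stochastically ordered measures is the distance between their means. Moreover, $\mu\le_{cx}\nu$ iff $\int_0^u(F_\mu^{-1}-F_\nu^{-1})(v)\,dv\ge0$ for all $u\in[0,1]$, with equality for $u=1$ (Theorem 3.A.5 \cite{SS}).

\section{The best constant for a finitely supported first marginal}
\label{sec:finite}

\subsection{A simple example}

Three atoms are enough to exceed the constant $2$. Let $b>1$, and let $\mu$ and $\nu$ be uniform on $\{-1,0,1\}$ and $\{-b,0,b\}$, so that $W_1(\mu,\nu)=2(b-1)/3$. For $M\in\PiM(\mu,\nu)$, set
\[
t=m(0,\{b\})=m(0,\{-b\}),\qquad u=m(-1,\{b\}),\qquad v=m(1,\{-b\}).
\]
The martingale constraint gives $m(-1,\{-b\})=u+1/b$ and $m(1,\{b\})=v+1/b$. The constraint on the second marginal then gives $t+u+v=1-1/b$, and
\[
\frac1{W_1(\mu,\nu)}\int|x-y|\,M(dx,dy)=\frac{bt}{b-1}+u+v+\frac2b.
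\]
The couplings of \cite{JM} leave the middle atom in place, that is $t=0$. A Lipschitz kernel must satisfy $u\le t$ and $v\le t$, hence $t\ge(b-1)/(3b)$. The ratio is then at least $\frac13+\frac2b$, which exceeds $2$ for $b<6/5$. Thus mass which jumps over an atom forces that atom to move too.

\subsection{Stability inequality}

In the rest of this section, $p=(p_1,\dots,p_n)$ is a vector of positive weights with sum $1$.

\begin{thm}\label{thmFinite}
Let $\mu=\sum_{i=1}^np_i\delta_{x_i}$ with $x_1<\dots<x_n$. For all $\nu\in\mathcal P_1(\R)$ such that $\mu\le_{cx}\nu$, there exists $M\in\PiL(\mu,\nu)$ such that
\[
\int|x-y|\,M(dx,dy)\le\kappa(p)\,W_1(\mu,\nu).
\]
For every $p$, the constant $\kappa(p)$ is sharp, that is \eqref{main} holds.
\end{thm}

\begin{cor}\label{corKappa}
For equal weights, the supremum in \eqref{main} is $H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}$. For arbitrary weights,
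\[
1+\tfrac14\lfloor\log_2n\rfloor\le\kappa(p)\le n,
\]
and $\sup_p\kappa(p)=n$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{corKappa}]
For equal weights, $\kappa_{kl}(p)=\sum_{i=k}^l1/\min(i-k+1,l-i+1)$ is largest for $(k,l)=(1,n)$, which gives the first claim. Each term of the sum in \eqref{defKappa} is at most $1$. If $p_i$ is proportional to $\lambda^i$ with $\lambda>1$, each term is at least $p_i/p[1,i]\ge1-1/\lambda$. Hence $\sup_p\kappa(p)=n$.

For the lower bound, consider an interval $I$ of indices, with total weight $p(I)$. Removing a weighted median from $I$ leaves two intervals of weight at most $p(I)/2$, one of which has at least $\lfloor\#I/2\rfloor$ elements. So for $K=\lfloor\log_2n\rfloor$ there are non-empty intervals $\{1,\dots,n\}=I_0\supset\dots\supset I_K$ with $p(I_{j+1})\le p(I_j)/2$. For $k\in I_K$,
\[
\kappa_{1k}(p)+\kappa_{kn}(p)-2\ge\sum_{i<k}\frac{p_i}{p[i,k]}+\sum_{i>k}\frac{p_i}{p[k,i]}\ge\sum_{j=0}^{K-1}\frac{p(I_j\setminus I_{j+1})}{p(I_j)}\ge\frac K2.\qedhere
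\]
\end{proof}

Theorem \ref{thmFinite} is proved in Section \ref{sec:sharp}. The inequality comes from Proposition \ref{propMatrix} and the sharpness from Lemma \ref{lemLower}.

\subsection{Construction of the coupling}

An $n\times n$ stochastic matrix $P$ is \emph{monotone} if $i\mapsto\sum_{r>j}P_{ir}$ is nondecreasing for all $j$. Equivalently, $P$ maps nondecreasing vectors to nondecreasing vectors. Monotone matrices form a compact set which is stable under products.

A \emph{generator} is a matrix $L$ with nonnegative off-diagonal entries and zero row sums. We call it \emph{monotone} if for all $j$, the map $i\mapsto\sum_{r>j}L_{ir}$ is nondecreasing on $\{1,\dots,j\}$ and on $\{j+1,\dots,n\}$. These notions are classical, see Keilson and Kester \cite{KK}. Monotone generators form a convex cone, which is invariant under reversal of the order of the indices. If $L$ is a monotone generator and $N\ge2\max_i|L_{ii}|$ is positive, then $P=\mathrm{Id}+L/N$ is a monotone stochastic matrix, because $\sum_{r>j}P_{jr}\le\frac12\le\sum_{r>j}P_{j+1,r}$.

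We view $p$ as a row vector and denote by $(e_i)$ the canonical basis of $\R^n$. For a matrix $P$ and $z\in\R^n$, let
\[
C(P,z)=\sum_{i,j}p_iP_{ij}|z_i-z_j|.
\]
The next proposition is a monotone and quantitative form of the Hardy--Littlewood--P\'olya theorem on majorisation \cite{HLP}.

\begin{prop}\label{propMatrix}
Let $x,y\in\R^n$ be nondecreasing vectors such that $D_j:=\sum_{i\le j}p_i(x_i-y_i)\ge0$ for all $j$ and $D_n=0$. There exists a monotone stochastic matrix $P$ such that
\[
pP=p,\qquad Py=x\qquad\text{and}\qquad C(P,y)\le(\kappa(p)-1)\sum_{i=1}^np_i|x_i-y_i|.
\]
\end{prop}

Its proof uses the following lemma, which treats a single pair of indices.

\begin{lemma}\label{lemGenerator}
Let $1\le k<l\le n$. For every strictly increasing $z\in\R^n$, there exists a monotone generator $L=L^{kl}(z)$, depending continuously on $z$, such that
\[
pL=0,\qquad Lz=\frac{e_k}{p_k}-\frac{e_l}{p_l}\qquad\text{and}\qquad C(L,z)\le2(\kappa_{kl}(p)-1).
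\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemGenerator}]
A monotone generator on $\{k,\dots,l\}$ remains monotone when extended by zeros, and we shall not use that the weights sum to $1$. So we may assume $k=1$ and $l=n$. If $L$ suits $(z-z_1)/(z_n-z_1)$, then $L/(z_n-z_1)$ suits $z$. So we may also assume $z_1=0$ and $z_n=1$.

Define positive numbers $w_2,\dots,w_n$ by
\[
w_j=\frac1{p[1,j-1]}-\frac1{p[1,j]}\quad\text{for }1<j<n,\qquad w_n=\frac1{p[1,n-1]},
\]
so that $\sum_{j>i}w_j=1/p[1,i]$ for $i<n$. Let $b_i=\sum_{j>i}w_j(1-z_i/z_j)$ for $1\le i\le n$. Since $z_j\le1$,
\begin{equation}\label{boundb}
b_1=\frac1{p_1},\qquad b_n=0\qquad\text{and}\qquad0\le b_i\le\frac{1-z_i}{p[1,i]}\quad\text{for all }i.
\end{equation}
Let $A$ be the generator with off-diagonal entries
\[
A_{ij}=\frac{w_j}{z_j}\quad\text{for }j>i,\qquad A_{i1}=\frac{b_i}{z_i}\quad\text{for }i>1,\qquad A_{ij}=0\quad\text{for }1<j<i.
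\]

For $i\le j$, the sum $\sum_{r>j}A_{ir}$ does not depend on $i$. For $i>j\ge1$, it equals $-A_{i1}=-\sum_{r\ge2}w_r(1/z_i-1/z_r)^+$, which is nondecreasing in $i$. So $A$ is monotone.

We have $\sum_{j>i}A_{ij}(z_j-z_i)=b_i$ for all $i$, and $A_{i1}(z_i-z_1)=b_i$ for $i>1$. With \eqref{boundb}, this gives
\begin{equation}\label{propA}
Az=\frac{e_1}{p_1}\qquad\text{and}\qquad C(A,z)=2\sum_{i=1}^np_ib_i-1\le2\sum_{i=1}^n\frac{p_i(1-z_i)}{p[1,i]}-1.
\end{equation}

Let us compute $pA$. For $1<j<n$,
\[
\sum_{i\ne j}p_iA_{ij}=\frac{p[1,j-1]\,w_j}{z_j}=\frac{p_j}{p[1,j]\,z_j}\qquad\text{and}\qquad-A_{jj}=\sum_{r>j}\frac{w_r}{z_r}+\frac{b_j}{z_j}=\sum_{r>j}\frac{w_r}{z_j}=\frac1{p[1,j]\,z_j},
\]
so $(pA)_j=0$. The last row of $A$ vanishes, so $(pA)_n=p[1,n-1]\,w_n=1$. The entries of $pA$ sum to zero, hence $pA=(-1,0,\dots,0,1)$.

Let $B$ be the mirror image of $A$: we apply the same construction to the weights $(p_{n+1-i})_i$ and the points $(1-z_{n+1-i})_i$, and then reverse the indices. It is a monotone generator such that
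\[
pB=(1,0,\dots,0,-1),\qquad Bz=-\frac{e_n}{p_n}\qquad\text{and}\qquad C(B,z)\le2\sum_{i=1}^n\frac{p_iz_i}{p[i,n]}-1.
\]
Since $\frac{1-z_i}{p[1,i]}+\frac{z_i}{p[i,n]}\le\frac1{\min(p[1,i],\,p[i,n])}$, we conclude with \eqref{propA} that $L=A+B$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propMatrix}]
Adding $\varepsilon i$ to both $x_i$ and $y_i$ does not change $x-y$. By compactness of the set of monotone matrices, we may therefore assume that $x$ and $y$ are strictly increasing. Let $\Delta=\sum_ip_i|x_i-y_i|$ and $D_0=0$.

For $k<l$, let $q_{kl}$ be the Lebesgue measure of the set of $t>0$ such that $\{k,\dots,l-1\}$ is a maximal block of consecutive integers in $\{j\mid D_j>t\}$. A block starts at $i$ iff $D_{i-1}\le t<D_i$, and ends at $i-1$ iff $D_i\le t<D_{i-1}$. Hence
\[
\sum_{l>i}q_{il}=p_i(x_i-y_i)^+,\qquad\sum_{k<i}q_{ki}=p_i(x_i-y_i)^-\qquad\text{and}\qquad2\sum_{k<l}q_{kl}=\Delta.
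\]
Up to normalisation, $(q_{kl})$ is a discrete version of the measures $Q$ which parametrise the couplings of \cite{JM}. By Lemma \ref{lemGenerator}, $L(z)=\sum_{k<l}q_{kl}L^{kl}(z)$ is a monotone generator such that
\begin{equation}\label{propL}
pL(z)=0,\qquad L(z)z=x-y\qquad\text{and}\qquad C(L(z),z)\le(\kappa(p)-1)\Delta.
\end{equation}

By continuity, $L$ is bounded on the segment joining $y$ to $x$. We can thus choose an integer $N$ such that $\mathrm{Id}+L(z)/N$ is a monotone stochastic matrix for all $z$ in this segment. Set $z^s=y+\frac sN(x-y)$ for $0\le s\le N$, and
\[
P^{(0)}=\mathrm{Id},\qquad P^{(s+1)}=\left(\mathrm{Id}+\frac1NL(z^s)\right)P^{(s)}\quad\text{for }0\le s<N.
\]
By induction and \eqref{propL}, $P^{(s)}$ is monotone, $pP^{(s)}=p$ and $P^{(s)}y=z^s$.

It remains to bound the cost. The measures $\eta^s_i=\sum_jP^{(s)}_{ij}\delta_{y_j}$ are stochastically nondecreasing in $i$ and have means $z^s_i$. So $W_1(\eta_i^s,\eta_r^s)=|z_i^s-z_r^s|$, and by \eqref{W1},
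\[
C(P^{(s+1)},y)-C(P^{(s)},y)=\frac1N\sum_i\sum_{r\ne i}p_iL_{ir}(z^s)\int|\zeta-y_i|\,(\eta_r^s-\eta_i^s)(d\zeta)\le\frac1NC(L(z^s),z^s).
\]
Summing over $s$ and using \eqref{propL}, we see that $P=P^{(N)}$ suits.
\end{proof}

\subsection{Sharpness of the constant}
\label{sec:sharp}

Let $\mu=\sum_ip_i\delta_{x_i}$ with $x_1<\dots<x_n$, and set $x_0=-\infty$ and $x_{n+1}=+\infty$. Let $1\le k<l\le n$ and $\gamma>0$ be such that
\[
\alpha:=x_k-\gamma/p_k>x_{k-1}\qquad\text{and}\qquad\beta:=x_l+\gamma/p_l<x_{l+1}.
\]
The \emph{$(k,l,\gamma)$-spread} of $\mu$ is the measure $\nu$ obtained by moving the atom $x_k$ to $\alpha$ and the atom $x_l$ to $\beta$. It satisfies $\mu<_{cx}\nu$ and $W_1(\mu,\nu)=2\gamma$. The next lemma bounds from below the displacement of each atom between $x_k$ and $x_l$.

\begin{lemma}\label{lemLower}
Let $\nu$ be the $(k,l,\gamma)$-spread of $\mu$ and let $M\in\PiL(\mu,\nu)$. Set $m_i=m(x_i,\cdot)$ and
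\[
a_i=\int(y-x_i)^+\,m_i(dy)=\frac12\int|y-x_i|\,m_i(dy).
\]
Then $p_ia_i\le\gamma$ for all $i$, and
\begin{align}
a_i&\ge\frac{\gamma}{p[k,i]}\,\frac{x_{i+1}-x_i}{x_{i+1}-\alpha}\qquad\text{for }k\le i<l,\label{lowLeft}\\
a_i&\ge\frac{\gamma}{p[i,l]}\,\frac{x_i-x_{i-1}}{\beta-x_{i-1}}\qquad\text{for }k<i\le l.\label{lowRight}
\end{align}
\end{lemma}

\begin{proof}
The function $g(z)=\int(y-z)^+\,(\nu-\mu)(dy)$ takes values in $[0,\gamma]$, vanishes outside $(\alpha,\beta)$ and equals $\gamma$ on $[x_k,x_l]$. Since $m_j$ has mean $x_j$, we have for $0\le i\le n$ and every real $z$ such that $x_i\le z\le x_{i+1}$,
\begin{equation}\label{formulag}
g(z)=\sum_{j\le i}p_j\int(y-z)^+\,m_j(dy)+\sum_{j>i}p_j\int(z-y)^+\,m_j(dy).
\end{equation}
The choice $z=x_i$ gives $p_ia_i\le\gamma$. The choice $i=k-1$ and $z=\alpha$ shows that $m_j$ is carried by $(-\infty,\alpha]$ for $j<k$, and by $[\alpha,+\infty)$ for $j\ge k$.

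Let now $k\le i<l$ and take $z=x_i$ in \eqref{formulag}. In the first sum, the terms with $j<k$ vanish. For $k\le j\le i$, the measure $m_j$ is stochastically smaller than $m_i$. So the first sum is at most $p[k,i]\,a_i$.

Let $\theta=(x_i-\alpha)/(x_{i+1}-\alpha)$. For $y\ge\alpha$ we have $(x_i-y)^+\le\theta(x_{i+1}-y)^+$. By \eqref{formulag} at $z=x_{i+1}$, the second sum is therefore at most $\theta g(x_{i+1})=\theta\gamma$. Hence $\gamma\le p[k,i]\,a_i+\theta\gamma$, which is \eqref{lowLeft}. The reflection $x\mapsto-x$ gives \eqref{lowRight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmFinite}]
Let $\nu_i$ be the image under $F_\nu^{-1}$ of the uniform law on $(p[1,i]-p_i,\,p[1,i])$, and let $y_i$ be its mean. The measures $\nu_i$ are stochastically nondecreasing in $i$, $\sum_ip_i\nu_i=\nu$, and
\begin{equation}\label{blocks}
\sum_ip_i|x_i-y_i|\le\sum_ip_i\int|\zeta-x_i|\,\nu_i(d\zeta)=W_1(\mu,\nu).
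\end{equation}
Since $\mu\le_{cx}\nu$, the vectors $(x_i)$ and $(y_i)$ satisfy the assumptions of Proposition \ref{propMatrix}. Let $P$ be the matrix it provides and set $m(x_i,\cdot)=\sum_jP_{ij}\nu_j$. The resulting coupling $M$ has second marginal $\nu$ because $pP=p$. It is a martingale coupling because $Py=x$, and its kernel is Lipschitz because $P$ is monotone. As $W_1(\nu_i,\nu_j)=|y_i-y_j|$, its cost is
\[
\sum_{i,j}p_iP_{ij}\int|\zeta-x_i|\,\nu_j(d\zeta)\le\sum_ip_i\int|\zeta-x_i|\,\nu_i(d\zeta)+C(P,y)\le\kappa(p)\,W_1(\mu,\nu),
\]
where we used \eqref{blocks} for the last inequality.

We turn to the sharpness. For $n=1$, the ratio in \eqref{main} is always $1=\kappa(p)$. For $n\ge2$, choose $k<l$ such that $\kappa_{kl}(p)=\kappa(p)$. Let $r$ be the largest $i\in\{k,\dots,l\}$ such that $p[k,i]\le p[i,l]$. Then $k\le r<l$, and the minimum in \eqref{defKappa} is $p[k,i]$ for $i\le r$ and $p[i,l]$ for $i>r$.

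For small $\varepsilon>0$, place the atoms of $\mu$ so that $x_{i+1}-x_i=\varepsilon^{|i-r|}$ for $k\le i<l$, the other gaps being equal to $1$. Let $\nu$ be the $(k,l,\gamma)$-spread of $\mu$ with $\gamma=\varepsilon^n$. As $\varepsilon\to0$, the second fraction in \eqref{lowLeft} tends to $1$ for $k\le i\le r$, and the second fraction in \eqref{lowRight} tends to $1$ for $r<i\le l$. So uniformly in $M\in\PiL(\mu,\nu)$,
\[
\frac1{W_1(\mu,\nu)}\int|x-y|\,M(dx,dy)=\frac1\gamma\sum_ip_ia_i\ge(1-o(1))\,\kappa_{kl}(p).\qedhere
\]
\end{proof}

A logarithmic failure of an $L^1$ bound often leaves a weak type bound intact. This is not the case here.

\begin{prop}\label{propWeak}
For all $K>0$, there exist finitely supported $\mu<_{cx}\nu$ such that
\[
\forall M\in\PiL(\mu,\nu),\qquad M(\{|x-y|\ge1\})\ge K\,W_1(\mu,\nu).
\]
Consequently, for every nondecreasing $c:\R_+\to\R_+$ which is not identically zero,
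\[
\sup_{\mu<_{cx}\nu}\ \frac1{W_1(\mu,\nu)}\inf_{M\in\PiL(\mu,\nu)}\int c(|x-y|)\,M(dx,dy)=+\infty.
\]
\end{prop}

\begin{proof}
Let $n\ge2$, $x_i=i$, and let $p_i$ be proportional to $\lambda^i$ with $\lambda>1$. Let $\nu$ be the $(1,n,\gamma)$-spread of $\mu$ with $\gamma=p_1$, so that $\alpha=0$. Let $M\in\PiL(\mu,\nu)$ and $i<n$. Since $\nu((i,i+1))=0$ and $m_i$ is stochastically smaller than $m_{i+1}$,
\[
m_i([i+1,+\infty))=a_i-\int(y-i-1)^+\,m_i(dy)\ge a_i-a_{i+1}.
\]
Lemma \ref{lemLower} gives $p_ia_i\ge\gamma(1-1/\lambda)/(i+1)$ and $p_ia_{i+1}\le\gamma/\lambda$. Summing over $i<n$, we get
\[
\frac{M(\{|x-y|\ge1\})}{W_1(\mu,\nu)}\ge\frac12\left(\Big(1-\frac1\lambda\Big)(H_n-1)-\frac n\lambda\right).
\]
For $\lambda=n$, the right-hand side tends to $+\infty$ with $n$. The second claim follows by dilating $\mu$ and $\nu$ by a factor $t>0$ such that $c(t)>0$.
\end{proof}

\section{General marginals and the sunset coupling}
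\label{sec:sunset}

\subsection{Stability inequality up to a logarithm}

Let $R\subset\R$ be closed and unbounded from above and from below. The Kellerer dilation $P_R$ is the kernel defined by $P_R(x,\cdot)=\delta_x$ for $x\in R$, and by
\[
P_R(x,\cdot)=\frac{b-x}{b-a}\,\delta_a+\frac{x-a}{b-a}\,\delta_b
\]
when $x$ belongs to a connected component $(a,b)$ of $\R\setminus R$. We use the following result of Beiglb\"ock and Juillet (\cite{BJ}, Theorem 1.2 of the arXiv version). If $\mu\le_{cx}\nu$, there exists a family $(R_s)_{s\in(0,1)}$ of such sets, with $R_s\subset R_t$ for $s\le t$, such that the \emph{sunset coupling}
\[
M^{\mathrm{sun}}(dx,dy)=\mu(dx)\int_0^1P_{R_s}(x,dy)\,ds
\]
belongs to $\PiL(\mu,\nu)$. We have reversed their parameter, and we write $P_s$ for $P_{R_s}$.

\begin{thm}\label{thmLog}
For all $\mu,\nu\in\mathcal P_1(\R)$ such that $\mu<_{cx}\nu$,
\begin{equation}\label{sunBound}
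\int|x-y|\,M^{\mathrm{sun}}(dx,dy)\le W_1(\mu,\nu)\left(3+2\log^+\frac{\sigma(\mu)}{W_1(\mu,\nu)}\right).
\end{equation}
Conversely, let $\mu$ be uniform on $[0,1]$. For all $\delta\in(0,1/4]$, there exists $\nu\ge_{cx}\mu$ carried by $[0,1]$ such that
\[
W_1(\mu,\nu)=\delta\qquad\text{and}\qquad\mathcal L_1(\mu,\nu)\ge\frac\delta6\log\frac1\delta.
\]
\end{thm}

The proof is given at the end of the section. The upper bound comes from the next lemma, and the lower bound from Theorem \ref{thmZygmund} below.

\begin{lemma}\label{lemTest}
Let $s\in(0,1)$. Let $f:\R\to(-\infty,0]$ be a Lipschitz function which vanishes on $R_s$ and is convex on each connected component of $\R\setminus R_s$. Then
\[
\int f\,d(\nu-\mu)\ge s\int|f|\,d\mu.
\]
\end{lemma}

\begin{proof}
For $t\le s$, the measure $P_t(x,\cdot)$ is carried by $R_t\subset R_s$, so $P_tf=0$. Let $t>s$. If $x\in R_s$, then $P_tf(x)=f(x)$. Otherwise $P_t(x,\cdot)$ is carried by the closure of the component of $\R\setminus R_s$ which contains $x$, and $P_tf(x)\ge f(x)$ by Jensen's inequality. Hence $\int f\,d\nu=\int_0^1\int P_tf\,d\mu\,dt\ge(1-s)\int f\,d\mu$.
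\end{proof}

\subsection{Optimality property}

Let $\mathcal Z$ be the set of continuous functions $f:[0,1]\to\R$ such that
\[
f(x+h)+f(x-h)-2f(x)\le h\qquad\text{whenever }0\le x-h\le x+h\le1.
\]
This is a one-sided version of Zygmund's condition \cite{Zygmund}. It is satisfied by the $\frac12$-Lipschitz functions, and also by small positive multiples of $x\log x$.

\begin{thm}\label{thmZygmund}
Let $\mu$ be uniform on $[0,1]$ and let $\nu\ge_{cx}\mu$ be carried by $[0,1]$. Set $Z(\nu)=\sup_{f\in\mathcal Z}\int f\,d(\nu-\mu)$. Then
\[
Z(\nu)\le\mathcal L_1(\mu,\nu)\le\int|x-y|\,M^{\mathrm{sun}}(dx,dy)\le96\,Z(\nu).
\]
\end{thm}

The first inequality rests on the following lemma.

\begin{lemma}\label{lemGraph}
Let $f\in\mathcal Z$ and let $\rho$ be a probability measure on $[0,1]$ with cumulative distribution function $\varphi$. Then
\[
\int_0^1f(\varphi(x))\,dx+\int f\,d\rho-2\int_0^1f(x)\,dx\le\int_0^1|\varphi(x)-x|\,dx.
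\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemGraph}]
Both sides are continuous in $\rho$ for the weak topology, so we may assume that $\rho$ has a continuous positive density. Then $\varphi$ and $x\mapsto(x+\varphi(x))/2$ are increasing $C^1$ bijections of $[0,1]$. By change of variables, the left-hand side equals
\[
\int_0^1\left(f(x)+f(\varphi(x))-2f\Big(\frac{x+\varphi(x)}2\Big)\right)(1+\varphi'(x))\,dx.
\]
Let $\psi(x)=\varphi(x)-x$. Since $f\in\mathcal Z$, this integral is at most $\frac12\int_0^1|\psi|(2+\psi')\,dx$. Finally, $\int_0^1|\psi|\psi'\,dx=0$ because $\psi(0)=\psi(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmZygmund}]
Let $M\in\PiL(\mu,\nu)$. Let $S\subset(0,1)$ be a set of full measure on which $m(x,\cdot)$ is carried by $[0,1]$, has mean $x$ and is stochastically nondecreasing in $x$. For $v\in(0,1)$ and $x\in[0,1)$, set
\[
\varphi_v(x)=\inf\{F^{-1}_{m(x',\cdot)}(v)\mid x'\in S,\ x'>x\},\qquad\varphi_v(1)=1.
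\]
Then $\varphi_v$ is the cumulative distribution function of a probability measure $\rho_v$ on $[0,1]$, and $\varphi_v(x)=F^{-1}_{m(x,\cdot)}(v)$ for almost all $x$. Hence $M$ is the image of the uniform law on $(0,1)^2$ under $(x,v)\mapsto(x,\varphi_v(x))$.

The martingale property and dominated convergence give $\int_0^1\varphi_v(x)\,dv=x$, that is $\int_0^1\rho_v\,dv=\mu$. We apply Lemma \ref{lemGraph} to $\rho_v$ and integrate in $v$. This yields $\int f\,d(\nu-\mu)\le\int|x-y|\,M(dx,dy)$ for all $f\in\mathcal Z$, which proves the first inequality. The second one holds because $M^{\mathrm{sun}}\in\PiL(\mu,\nu)$.

For the third one, let $\mathcal I_s$ be the set of components of $\R\setminus R_s$ which meet $(0,1)$. Since $\nu$ is carried by $[0,1]$, these components are contained in $(0,1)$ for almost all $s$, hence for all $s$ by monotonicity. Denoting by $|I|$ the length of $I$, we have
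\begin{equation}\label{sunCost}
\int|x-y|\,M^{\mathrm{sun}}(dx,dy)=\frac13\int_0^1\sum_{I\in\mathcal I_s}|I|^2\,ds.
\end{equation}
For $I=(a,b)$, let $f_I(x)=-\1_I(x)(x-a)(b-x)/|I|$. By Lemma \ref{lemTest},
\begin{equation}\label{testI}
\forall I\in\mathcal I_s,\qquad\int f_I\,d(\nu-\mu)\ge\frac{s|I|^2}6.
\end{equation}

Fix an integer $k\ge0$ and consider the pairs $(s,I)$ such that $I\in\mathcal I_s$ and $2^{-k-1}<|I|\le2^{-k}$. Any two of these intervals are nested or disjoint, and none of them contains two disjoint ones. So ``the intervals meet'' is an equivalence relation on these pairs, with finitely many classes.

In each class, choose a pair $(s_*,I_*)$ such that $s\le2s_*$ for all pairs $(s,I)$ of the class. For a given $s$, the class contains at most one interval, of length at most $2|I_*|$. By \eqref{testI}, the contribution of the class to the right-hand side of \eqref{sunCost} is thus at most
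\[
\frac83s_*|I_*|^2\le16\int f_{I_*}\,d(\nu-\mu).
\]
Let $f_k$ be the sum of the functions $f_{I_*}$ over the classes. The intervals $I_*$ are disjoint, so $-2^{-k-2}\le f_k\le0$, and $f_k''\le2^{k+2}$ in the sense of distributions. Hence
\[
f_k(x+h)+f_k(x-h)-2f_k(x)\le\min(2^{k+2}h^2,\,2^{-k-1}).
\]
This minimum never exceeds $\sqrt2\,h$. Its sum over $k$ splits into two geometric sums and is at most $4\sqrt2\,h\le6h$. So the uniformly convergent series $f=\frac16\sum_{k\ge0}f_k$ defines an element of $\mathcal Z$, and \eqref{sunCost} is at most $96\int f\,d(\nu-\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLog}]
Let $W=W_1(\mu,\nu)$ and $c(s)=\iint|x-y|\,P_s(x,dy)\,\mu(dx)$. If $x$ lies in a component $(a,b)$ of $\R\setminus R_s$, then
\[
\int|x-y|\,P_s(x,dy)=\frac{2(x-a)(b-x)}{b-a}\le2\operatorname{dist}(x,R_s).
\]
Lemma \ref{lemTest} applied to the $1$-Lipschitz function $-\operatorname{dist}(\cdot,R_s)$ therefore gives $c(s)\le2W/s$.

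To handle small values of $s$, let $z$ be a median of $\mu$ and $\phi(x)=|x-z|$. By the triangle inequality, $c(s)\le2\sigma(\mu)+\int(P_s\phi-\phi)\,d\mu$. The last term is nonnegative by convexity, and its integral over $s\in(0,1)$ is $\int\phi\,d(\nu-\mu)\le W$. So for all $s_0\in(0,1]$,
\[
\int_0^1c(s)\,ds\le2s_0\sigma(\mu)+W+2W\log\frac1{s_0}.
\]
The choice $s_0=W/\max(W,\sigma(\mu))$ gives \eqref{sunBound}.

Let now $\mu$ be uniform on $[0,1]$ and $\eta=\sqrt\delta$. Let $\nu$ be obtained from $\mu$ by sending the mass of $[0,\eta]$ to $0$ and the mass of $[1-\eta,1]$ to $1$. Then $\mu\le_{cx}\nu$ and $W_1(\mu,\nu)=\eta^2=\delta$. The second difference with step $h$ of $x\log x$ is nonincreasing in $x\ge h$ and equals $2h\log2$ at $x=h$. So $f(x)=x\log x+(1-x)\log(1-x)$ is such that $f/(4\log2)\in\mathcal Z$. Moreover,
\[
\int f\,d(\nu-\mu)=-2\int_0^\eta f(x)\,dx\ge-2\int_0^\eta x\log x\,dx\ge\frac\delta2\log\frac1\delta.
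\]
Since $8\log2<6$, Theorem \ref{thmZygmund} gives the lower bound.
\end{proof}

\section{On the variation of Markov martingales with Lipschitz kernels}
\label{sec:variation}

Let $(\mu_t)_{t\in[0,1]}$ be a $W_1$-continuous family, nondecreasing in the convex order. We call \emph{Lipschitz-Markov martingale} with these marginals a Markov process $(X_t)_{t\in[0,1]}$ such that the law of $(X_s,X_t)$ belongs to $\PiL(\mu_s,\mu_t)$ for all $s<t$. Kellerer's theorem provides such a process (\cite{Kel72}, see also Theorem 3.7 \cite{BHS}).

Suppose that $W_1(\mu_s,\mu_t)=t-s$ for all $s\le t$. Along any increasing sequence of times, chaining the kernels of \cite{JM} gives a Markov martingale whose expected variation is at most $2$. With Lipschitz kernels, the variation may have to be infinite on almost every path.

\begin{thm}\label{thmVariation}
There exist probability measures $(\mu_t)_{t\in[0,1]}$ on $[-2,2]$ and an increasing sequence $(t_q)_{q\ge0}$ in $[0,1)$ with the following properties. For all $s\le t$, $\mu_s\le_{cx}\mu_t$ and $W_1(\mu_s,\mu_t)=t-s$. Every Lipschitz-Markov martingale with these marginals satisfies
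\[
\sum_{q\ge0}|X_{t_{q+1}}-X_{t_q}|=+\infty\quad\text{almost surely}.
\]
\end{thm}

\begin{proof}
We go from $\mu_0=\frac12(\delta_{-1}+\delta_1)$ to $\mu_1=\frac12(\delta_{-2}+\delta_2)$ by moving mass away from the origin, continuously and symmetrically. We parametrise the motion by $t=\int|x|\,\mu_t(dx)-1$. For $s\le t$, the function $F_{\mu_s}^{-1}-F_{\mu_t}^{-1}$ is then nonnegative on $(0,1/2)$ and nonpositive on $(1/2,1)$. Hence $\mu_s\le_{cx}\mu_t$ and $W_1(\mu_s,\mu_t)=t-s$.

The motion is divided into stages $j\ge1$. Let $r_j=2-2^{1-j}$. Stage $j$ leads from $\frac12(\delta_{-r_j}+\delta_{r_j})$ to $\frac12(\delta_{-r_{j+1}}+\delta_{r_{j+1}})$. To define it, set $\tau=2^{-j-1}$, so that $r_{j+1}=r_j+2\tau$. Choose an integer $h\ge j$ such that $\tau H_h\ge2j$, and set $n=h^2$ and $d=2^{-n}\tau$. Finally choose an integer $N$ such that $\varepsilon:=\tau/N\le d/(2nh)$. The stage has three parts.
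\begin{enumerate}
\item We split the two atoms into $2n$ atoms $x_1<\dots<x_{2n}$ of equal weights, where $x_n=-r_j$, $x_{i+1}-x_i=2^id$ for $i<n$, and $x_{2n+1-i}=-x_i$. Note that $x_n-x_1<\tau$.
\item We perform $N$ cycles of $n$ steps. In step $k\in\{1,\dots,n\}$ of a cycle, the atoms of ranks $k$ and $2n+1-k$ move outwards by $\varepsilon$. This is a $(k,2n+1-k,\gamma)$-spread with $\gamma=\varepsilon/(2n)$.
\item All atoms now lie in $(-r_{j+1},r_{j+1})$, and we move them outwards to $\pm r_{j+1}$.
\end{enumerate}
Let $(t_q)_{q\ge0}$ enumerate in increasing order the times at which a step of some stage starts or ends. Let $X$ be a Lipschitz-Markov martingale with marginals $(\mu_t)$, and set
\[
\xi_q=|X_{t_{q+1}}-X_{t_q}|,\qquad v_q=\E[\xi_q\mid X_{t_0},\dots,X_{t_q}]=\E[\xi_q\mid X_{t_q}].
\]
We first show that $\sum_qv_q=+\infty$ almost surely.

Consider step $k$ of a cycle of stage $j$, taking place on $[t_q,t_{q+1}]$, and let $(x_i)$ be the positions of the atoms at time $t_q$. The atoms of ranks $k,\dots,n$ have not yet moved in this cycle, so the gaps between them are the initial ones. With $\alpha=x_k-\varepsilon$, we have for $k\le i\le n$
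\[
x_i-\alpha\le(2^i-2)d+\varepsilon\le2^id\le x_{i+1}-x_i.
\]
Call $\min(i,2n+1-i)$ the \emph{depth} of the atom of rank $i$. By \eqref{lowLeft} and its mirror image \eqref{lowRight},
\begin{equation}\label{depth}
v_q\ge\frac{\varepsilon}{i-k+1}\qquad\text{when $X_{t_q}$ is an atom of depth $i\ge k$}.
\end{equation}
Lemma \ref{lemLower} also gives $\E[\xi_q]=2\sum_ip_ia_i\le4n\gamma=2\varepsilon$. Since outer atoms move first, all the gaps remain at least $2d$. So a change of rank during the step requires $\xi_q\ge2d-\varepsilon\ge d$, and has probability at most $2\varepsilon/d\le1/(nh)$.

Say that a cycle is \emph{good} if the atom occupied by $X$ has the same rank at all the times $t_q$ of the cycle and has depth at least $h$. At the start of the cycle, the depth is uniform on $\{1,\dots,h^2\}$. So a cycle fails to be good with probability at most $2/h$. By Markov's inequality, at least $N/2$ cycles of the stage are good with probability at least $1-4/h$. By \eqref{depth}, each good cycle contributes at least $\varepsilon H_h$ to $\sum_qv_q$. Since $N\varepsilon H_h/2=\tau H_h/2\ge j$, we get
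\[
\PP\Big(\sum_qv_q\ge j\Big)\ge1-\frac4j.
\]
Letting $j\to+\infty$ shows that $\sum_qv_q=+\infty$ almost surely.

We conclude as in L\'evy's extension of the Borel--Cantelli lemma. Since $0\le\xi_q\le4$, we have $e^{-\xi_q}\le1-\xi_q/5$. So $\big(\exp\sum_{q<Q}(v_q/5-\xi_q)\big)_{Q\ge0}$ is a nonnegative supermartingale. Its paths are almost surely bounded, which forces $\sum_q\xi_q=+\infty$ almost surely.
\end{proof}

\end{document}
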